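# The exact size of a minimal class of models for high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without conditions on the design and on the coefficients, no procedure can be relied on to settle on a single regression model. We ask how small a nonrandom class of near-optimal models can be if the selected model must fall in it with probability tending to one, uniformly in the unknown mean. Consider a Gaussian linear model with known variance, a fixed design with $p\asymp n^a$ predictors, a fixed sparsity $s$ and a fixed tolerance for the prediction error. The answer is then exactly $\lfloor(2a+1)s\rfloor+1$. This many models suffice for every design and all coefficients, and for some designs no procedure can do with fewer. When the sparse eigenvalues are bounded below, the answer is $s+1$. For a small fixed tolerance, the worst-case answer is of order $\log p$ if the mean is only assumed bounded, and it is $p^{1+o(1)}$ for a Gaussian random design with unknown covariance. The results are statistical, and our procedures are not claimed to be computationally efficient.

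## 1 Introduction

A variable selection procedure is called consistent if it picks the true model with probability tending to one. This property gives the user two things. The selected model predicts well, and it is determined by the population, so a repetition of the study would lead to it again. With more predictors than observations, the first of these is available for any design. Known results on the second require that the nonzero coefficients are not too small and that the predictors are not too correlated; for the Lasso see Meinshausen and Bühlmann (2006) and Zhao and Yu (2006).

For this reason Nevo and Ritov (2015) proposed to give up the single model and to examine a *minimal class of models*, made of small models whose prediction error is nearly the best. They gave a search algorithm for such models. Their proposal raises a basic question. Does the passage from one model to a class restore consistency, with no conditions on the design or on the coefficients? If so, how many models must the class contain?

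The class of all near-optimal models is not a useful answer, since it may have order $p^s$ members. Nor does best subset selection concentrate on a few of them. When a relevant predictor has many near copies, the noise decides which copy is chosen.

We show that a bounded number of models is nevertheless enough, and we find that number. Take the asymptotic regime of Nevo and Ritov: Gaussian errors, $p\asymp n^a$, a fixed bound $\kappa$ on the model size and a fixed tolerance $\eta$. For every design there is a selector which, for every $s$-sparse mean, falls with probability tending to one in a nonrandom class of at most
$$
\lfloor(2a+1)s\rfloor+1
$$
good models. For some designs this cannot be improved even by one. For example, with three active predictors out of $p=n^2$, there are order $n^6$ candidate models, and the optimal class has 16 members.

We also find how the answer changes when assumptions are added or removed. Table 1 collects the results.

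| Setting | Smallest possible class | Result |
|---|---|---|
| $s$-sparse mean, standardized design with sparse eigenvalues bounded below | $s+1$ | Proposition 1 |
| $s$-sparse mean, worst fixed design | $\lfloor(2a+1)s\rfloor+1$ | Theorem 1 |
| Arbitrary mean with $\Vert\mu\Vert_2^2\le n$, worst fixed design | of order $\kappa\eta^{-2}\log p$ | Theorem 4 |
| Gaussian random design with unknown covariance, $\mathrm{Var}(y)\le1$ | $p^{1+o(1)}$ | Theorem 5 |

*Table 1. Gaussian errors, $p\asymp n^a$, fixed $s\le\kappa$ and fixed $\eta\le1/20$.*

Section 2 defines consistency for a class and reviews related work. Section 3 states the main theorem and describes the selector and the hard designs. Section 4 treats the last two rows of the table, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Description of the problem

Let $X$ be a fixed $n\times p$ matrix with $p\ge3$, and let $Y=\mu+\sigma\epsilon$. Write $\|v\|_n=n^{-1/2}\|v\|_2$. Distances and inner products in $\mathbb R^n$ refer to this norm. The letters $c,C$ denote positive absolute constants unless stated otherwise.

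A *model* is a set $S\subseteq\{1,\dots,p\}$, and $\mathcal S$ is the collection of models with at most $\kappa$ elements, where $1\le\kappa\le p$. Let $V_S$ be the span of the columns in $S$, and let $\mathcal P_S$ be the projection onto it. The set of $s$-sparse means is
$$
\mathcal M_s=\{X\beta:\|\beta\|_0\le s\}=\bigcup_{|S|=s}V_S .
$$
The risk of a model and the set of *good* models are
$$
R_\mu(S)=\|\mu-\mathcal P_S\mu\|_n^2,\qquad
\mathcal G_\mu(\eta)=\Bigl\{S\in\mathcal S:\ R_\mu(S)\le\min_{S'\in\mathcal S}R_\mu(S')+\eta\Bigr\}.
$$
This is the population counterpart of the class of Nevo and Ritov. They use models of size exactly $\kappa$, which makes no difference here, since a smaller model can be padded by a fixed rule.

A *selector* is an $\mathcal S$-valued statistic $\hat S$. It may be randomized.

**Definition.** A sequence of selectors is *$L$-consistent* on a set of means if, for every $\mu$ in the set, there is a nonrandom class $\mathcal C_\mu\subseteq\mathcal G_\mu(\eta)$ with $|\mathcal C_\mu|\le L$, and
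$$
\sup_\mu P_\mu(\hat S\notin\mathcal C_\mu)\to0 .
$$
A *confidence class of size $L$* is a data-dependent set $\hat{\mathcal C}\subseteq\mathcal S$ with $|\hat{\mathcal C}|\le L$ such that $\sup_\mu P_\mu(S^*_\mu\notin\hat{\mathcal C})\to0$ for some nonrandom choice $S^*_\mu\in\mathcal G_\mu(\eta)$.

Uniform model selection consistency is the case in which $L=1$ and the class consists of the true model. The class $\mathcal C_\mu$ is a population quantity, while a confidence class is a list that can be reported. Every object here, including $L$, may depend on $n$.

### 2.1 Relation to other work

Confidence sets of models were studied by Hansen, Lunde and Nason (2011), Cox and Battey (2017) and Kim and Ramdas (2025), among others. Their target is the true model or the best model, so the sets must be large when many models cannot be told apart. We may choose the target among the good models, and this is what makes a bounded size possible. Adrian, Soloff and Willett (2024) construct set-valued selectors that are stable under the deletion of one observation. Their theorem does not bound the number of models returned.

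In learning theory, $L$-consistency is known as *list replicability*. It was introduced by Chase, Moran and Yehudayoff (2023) and by Dixon et al. (2023), who also proved lower bounds by topological arguments. Dixon et al. showed that the optimal list size for estimating $d$ Bernoulli means is $d+1$. Later work includes Chase et al. (2024), the sharp bounds for half-spaces of Blondal et al. (2026), and the tradeoff between list size and sample size for Bernoulli means of Chen et al. (2026). Bounds in terms of the ambient dimension grow with $n$ or $p$ in our problem. We know of no earlier result that gives a bounded list for sparse regression with an arbitrary design. The optimal size turns out to depend on the ratio $\log p/\log n$.

Our upper bound borrows from the theory of low-diameter decompositions. Trading the number of rounds against the diameter is an idea of Linial and Saks (1993). Exponential shifts are due to Miller, Peng and Xu (2013). The use of the local lemma to combine random partitions follows Krauthgamer and Lee (2007) and Bernshteyn and Yu (2023). The main new ingredients are in the matching lower bound: a design whose sparse means fill a cube at the optimal resolution, and a version of Lebesgue's covering theorem for a product of stars.

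## 3 The size of a minimal class

We use the following assumptions.

- **(A1)** $\epsilon\sim N_n(0,I)$, and $\sigma>0$ is fixed and known.
- **(A2)** $s$ and $\kappa$ are fixed integers with $1\le s\le\kappa$.
- **(A3)** $p\asymp n^a$ for some $a>0$.
- **(A4)** $\eta\asymp n^{-b}$ for some $0\le b<1$.

A fixed tolerance corresponds to $b=0$. Nothing is assumed about the columns of $X$ or the size of the coefficients.

**Theorem 1.** *Assume (A1)–(A4), and put*
$$
\theta=1+\frac{2a}{1-b},\qquad L^*(s)=\lfloor\theta s\rfloor+1 .
$$

1. *For every sequence of designs there is a nonrandomized selector that is $L^*(s)$-consistent on $\mathcal M_s$, simultaneously for all $s\le\kappa$. The models in its class have at most $s$ predictors. For each $s$ there is also a confidence class of size $L^*(s)$ on $\mathcal M_s$, all of whose members are good with probability tending to one.*
2. *For each $s$ there is a sequence of designs for which no selector is $(L^*(s)-1)$-consistent on $\mathcal M_s$, and no confidence class of size $L^*(s)-1$ exists. This remains true if the means are restricted by $\|\mu\|_n^2\le9\theta s\eta$.*
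3. *If $\theta s$ is not an integer, then for these designs every selector satisfies*
$$
\inf_{\mu\in\mathcal M_s}\ \max_{S\in\mathcal G_\mu(\eta)}P_\mu(\hat S=S)\le\frac1{L^*(s)}+o(1).
$$

The selector in part 1 does not need to know $s$. If the true model is the only good model with at most $s$ predictors, the selector is consistent in the classical sense.

The theorem also describes replication. Two independent responses on the same design lead this selector to the same model with probability at least $1/L^*(s)-o(1)$. By part 3, when $\theta s$ is not an integer, no selector that is good with uniformly high probability can guarantee more.

To see where the two terms of $\theta$ come from, compare with well-conditioned designs.

**Proposition 1.** *Assume (A1)–(A4). Suppose that the columns of $X$ have norm one, and that $\|Xv\|_n\ge\phi\|v\|_2$ whenever $\|v\|_0\le2\kappa$, for a fixed $\phi>0$. Then the smallest $L$ for which an $L$-consistent selector on $\mathcal M_s$ exists is $s+1$.*

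Thus allowing weak coefficients costs $s$ additional models. Allowing arbitrary collinearity costs a further $\lfloor2as/(1-b)\rfloor$.

### 3.1 A selection algorithm

The algorithm rounds a preliminary estimate of $\mu$ and then reads a model off the rounded value. It has two parameters, $0<r<B$. The first is the accuracy of the estimate, and the second is the scale of the rounding.

For $1\le s\le\kappa$, choose in each $V_S$ with $|S|=s$ a maximal set of points that are more than $r$ apart, and let $\mathcal N_s$ be the union of these sets. The points of $\mathcal N_\kappa$ are the *candidates*. In round $l$, each candidate $u$ has a *bonus* $\xi_l(u)\in[0,B]$, fixed before $Y$ is seen. Its score at a point $v\in\mathbb R^n$ is
$$
\xi_l(u)-\|v-u\|_n .
$$
The *winner* is the candidate with the highest score, with ties broken by a fixed order. Its *lead* is the gap to the second highest score. We define $Q(v)$ to be the winner of the first round in which the lead at $v$ exceeds $4r$. If there is no such round, we set $Q(v)=0$.

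Close contests are skipped, so each round can contribute only one value to the class. The next theorem shows that few rounds are needed.

**Theorem 2.** *Let $X$ be any design. Put $t=B/r$, $N_s=\{p(1+8t)\}^s$ and $h=\log(tN_\kappa)$. Suppose that $t>10h$, and let*
$$
L_s=\left\lceil\frac{\log(4\kappa N_s)}{\log\{t/(10h)\}}\right\rceil .
$$
*Bonuses for $L_\kappa$ rounds can be chosen so that the following hold for every $s\le\kappa$ and every $\mu\in\mathcal M_s$.*

1. *The set $\{Q(v):\|v-\mu\|_n\le r\}$ has at most $L_s$ elements, all within $2B$ of $\mu$.*
2. *There is a candidate $u^*_\mu$ such that, whenever $\|v-\mu\|_n\le r$, the winners at $v$ of the first $L_s$ rounds include $u^*_\mu$ and all lie within $2B$ of $\mu$.*

To obtain a selector, let $\hat\mu$ be the best subset fit, that is, a point of $\mathcal M_\kappa$ closest to $Y$. Take
$$
r=r_n=8\sigma\sqrt{\frac{\kappa\log p}{n}},\qquad B=\frac{\sqrt\eta}4. \tag{1}
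$$
For $u\in\mathcal M_\kappa$, let $S(u)$ be a model of smallest size with $\operatorname{dist}(u,V_S)\le2B$, chosen by a fixed rule. The selector of Theorem 1 is
$$
\hat S=S(Q(\hat\mu)).
$$
The confidence class consists of the models $S(u)$, where $u$ runs over the winners at $\hat\mu$ of the first $L_s$ rounds.

The same rounding stabilizes the entire set of good models. Let $\eta'$ be a fixed fraction of $\eta$ with $\eta'<\eta$. Take $B=(\sqrt\eta-\sqrt{\eta'})/4$, and report
$$
\hat{\mathcal G}=\{S\in\mathcal S:\operatorname{dist}(Q(\hat\mu),V_S)\le\sqrt\eta-2B\}.
$$
When $\|\hat\mu-\mu\|_n\le r$, Theorem 2 and the triangle inequality give $\mathcal G_\mu(\eta')\subseteq\hat{\mathcal G}\subseteq\mathcal G_\mu(\eta)$, and $\hat{\mathcal G}$ takes at most $L_s$ values. Under (A1)–(A4) the proof of Theorem 1 again gives $L_s\le L^*(s)$ for large $n$. Any summary of the class, such as the inclusion frequencies that Nevo and Ritov examine, therefore has at most $L^*(s)$ likely values.

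### 3.2 Designs that require many models

The formula has a geometric explanation. Put $T=\sqrt{n\eta}/\sigma$, the tolerance in units of the noise. A ball of radius $\sqrt\eta$ can contain about $p^sT^s$ statistically distinguishable $s$-sparse means. A $D$-dimensional cube of the same size contains about $T^D$ distinguishable points. A suitable design should therefore make $\mathcal M_s$ look like a cube of dimension $D\approx s(1+\log p/\log T)$. In any cover of such a cube by small sets, some $D+1$ sets meet.

Two difficulties have to be overcome. The cube must be filled with no logarithmic loss, or the case of integer $\theta s$ is missed. Also, the region in which one model is good is not small, because it contains a linear subspace. The next theorem deals with both.

**Theorem 3.** *Assume (A1). Let $g,k,q\ge1$ and $m\ge0$ be integers with $gk\le\kappa$, and put*
$$
D=g(k+m),\qquad \Delta=8D^2q^{-k},\qquad \zeta=\Delta\sqrt{n\eta}/\sigma .
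$$
*Suppose that $\Delta<1$, $n>(\kappa+1)D$ and $p\ge gk(2q)^m(\kappa+1)^{k+m}$. Then there is a design with centered, standardized columns that has the following property. For every selector there is $\mu\in\mathcal M_{gk}$ with $\|\mu\|_n^2\le9D\eta$ such that, for all $\mathcal C\subseteq\mathcal G_\mu(\eta)$,*
$$
P_\mu(\hat S\in\mathcal C)\le\frac{|\mathcal C|}{D+1}+\frac\zeta2, \tag{2}
$$
$$
P_\mu(\hat S\notin\mathcal C)\ge\frac{e^{-\zeta^2}}{(D+1)^2}\quad\text{if }|\mathcal C|\le D. \tag{3}
$$
*Likewise, for every data-dependent $\hat{\mathcal C}$ with $|\hat{\mathcal C}|\le D$ there is such a $\mu$ with $P_\mu(S\notin\hat{\mathcal C})\ge e^{-\zeta^2}/(D+1)^2$ for all $S\in\mathcal G_\mu(\eta)$.*

Theorems 2 and 3 hold for finite samples. They also give the order of the answer when the sparsity grows.

**Corollary 1.** *Assume (A1), $p\ge n$ and $\sigma^2(\kappa\log p)^4/n\le\eta\le\sigma^2$, where $\kappa$ may depend on $n$. Put $\Lambda=\kappa\log p/\log(n\eta/\sigma^2)$. Every sequence of designs admits an $L$-consistent selector on $\mathcal M_\kappa$ with $L\le C\Lambda$. For some sequence of designs, every $L$-consistent selector on $\mathcal M_\kappa$ has $L\ge c\Lambda$ for all large $n$.*

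## 4 Dropping the remaining assumptions

In this section (A2)–(A4) are replaced by

- **(B1)** $p\asymp n^a$ for some $a>0$, $\ 0<\eta\le1/20$, and $\kappa/\eta=n^{o(1)}$.

### 4.1 No true model

One motivation for looking at a class is that a sparse true model may not exist. The set $\mathcal G_\mu(\eta)$ is defined for any mean, so our question still makes sense.

**Theorem 4.** *Assume (A1) and (B1), and consider all means with $\|\mu\|_n\le1$. Every sequence of designs admits an $L$-consistent selector with*
$$
L\le C\,\frac{\kappa\log p}{\eta^2}.
$$
*For some sequence of designs, every $L$-consistent selector has $L\ge c\,\kappa\eta^{-2}\log p$ for all large $n$.*

The class can no longer be bounded. For a fixed tolerance, however, its size is only of the order of the logarithm of the number of models.

### 4.2 Random design

So far a repetition of the study has used the same design. Suppose now that the $n$ observations $(x,y)$ are independent draws from a centered Gaussian law $P$ on $\mathbb R^{p+1}$. Its covariance is unknown and arbitrary, except that $\mathrm{Var}(y)\le1$. The risk is
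$$
R_P(S)=\min_\beta E(y-x_S^T\beta)^2 .
$$
Good models and $L$-consistency are defined as before, with $P$ in place of $\mu$. In particular, the class may not depend on the observed design.

**Theorem 5.** *Assume (B1). There is an $L$-consistent selector on this family with*
$$
L\le C\,p\,\frac{(\kappa\log p)^4}{\eta^2}.
$$
*Every $L$-consistent selector has $L\ge(1-o(1))\,p/\kappa$, even on the subfamily in which $y$ follows a linear model with a single active predictor. The optimal size is therefore $p^{1+o(1)}$.*

The exponent of $p$ is one for every $\kappa$, although there are about $p^\kappa$ models. The theorem also shows that the bounded classes of Theorem 1 rely on knowing the geometry of the predictors.

## 5 Discussion

The conditions usually imposed for model selection consistency are needed to bring the class down to one model. In the sparse fixed-design model they are not needed to bring it down to a bounded number of models. This supports the proposal of Nevo and Ritov, and Theorem 1 gives the exact number.

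The results have three limitations. First, our procedures search over all small models, and the bonuses come from a probabilistic existence argument. Second, the condition $t>10h$ requires $n\eta/\sigma^2$ to exceed a large multiple of $(\kappa\log p)^3$. The exact formula is thus an asymptotic statement, and we do not treat tolerances close to the minimax prediction rate. Third, the lower bounds concern guarantees that are uniform in the unknown distribution, with a nonrandom class. If all studies share a random seed and the target may depend on it, one is in the different framework of Impagliazzo et al. (2022).

It remains open to determine the optimal class size for a given design. Proposition 1 does this for well-conditioned designs, and Theorem 1 gives the maximum over all designs.

## Appendix

## A Proofs

Two simple lemmas are used more than once.

**Lemma 1.** *Under (A1), with probability at least $1-1/p$,*
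$$
\max_{|U|\le2\kappa}\|\mathcal P_U(Y-\mu)\|_n\le r_n/2 .
$$
*On this event, $\|\hat\mu-\mu\|_n\le r_n$ if $\mu\in\mathcal M_\kappa$.*

*Proof.* It is enough to consider the at most $p^{2\kappa}$ maximal sets $U$. Gaussian concentration gives $P(\|\mathcal P_U\epsilon\|_2>\sqrt{2\kappa}+x)\le e^{-x^2/2}$. Take $x^2=6\kappa\log p$, note that $\sqrt{2\kappa}+x\le4\sqrt{\kappa\log p}$, and apply the union bound.

If $\mu\in\mathcal M_\kappa$, then $\|Y-\hat\mu\|_n\le\|Y-\mu\|_n$. Hence $\|\hat\mu-\mu\|_n^2\le2\langle Y-\mu,\hat\mu-\mu\rangle$. The second claim follows, since $\hat\mu-\mu\in V_U$ for some $|U|\le2\kappa$. ∎

**Lemma 2** (after Miller, Peng and Xu, 2013). *Let $z_1,\dots,z_M$ be real numbers. Let $\xi_i=\min(E_i,B)$, where the $E_i$ are independent exponential variables with mean $B/h$. For $x>0$, the probability that none of the scores $\xi_i-z_i$ exceeds all the others by at least $x$ is at most $Me^{-h}+xh/B$.*

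*Proof.* Some $E_i$ is truncated with probability at most $Me^{-h}$. For the untruncated scores, condition on all variables except $E_i$. For every real $w$ we have $P(E_i\ge w+x)\ge e^{-xh/B}P(E_i\ge w)$. So the probability that $i$ wins by at least $x$ is at least $e^{-xh/B}$ times the probability that $i$ wins. Summing over $i$, some score wins by at least $x$ with probability at least $e^{-xh/B}\ge1-xh/B$. ∎

### A.1 Proof of Theorem 2

Note that $h>1$, so $B>10r$. Every point of $\mathcal M_s$ is within $r$ of $\mathcal N_s$. By comparing volumes inside $V_S$, a ball of radius $4B$ contains at most $(1+8t)^s$ of the points chosen in $V_S$. It therefore contains at most $N_s$ points of $\mathcal N_s$.

*Choice of the bonuses.* Let $z\in\mathcal N_s$. Call a round *decisive at $z$* if, among the candidates within $2B$ of $z$, one has a score at $z$ that exceeds all the others by at least $9r$. Some candidate has score at least $-r$ at $z$, while candidates farther than $2B$ have scores below $-B<-10r$. In a decisive round the lead at $z$ over all candidates is therefore at least $9r$.

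Draw all bonuses independently as in Lemma 2. A given round fails to be decisive at $z$ with probability at most
$$
N_\kappa e^{-h}+9h/t\le10h/t .
$$
Let $A_{s,z}$ be the event that none of the first $L_s$ rounds is decisive at $z$. Then
$$
P(A_{s,z})\le(10h/t)^{L_s}\le\frac1{4\kappa N_s}.
$$
This event depends only on the bonuses of candidates within $2B$ of $z$. It is thus independent of the family of all $A_{s',z'}$ with $\|z-z'\|_n>4B$. The probabilities of the remaining events sum to at most $\sum_{s'\le\kappa}N_{s'}/(4\kappa N_{s'})=1/4$.

We use the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1). It says that finitely many events can all be avoided if there are $x_A\in[0,1)$ with $P(A)\le x_A\prod_{A'}(1-x_{A'})$, the product being over the neighbors of $A$ in a dependency graph. Here $x_A=2P(A)$ works, since the product is at least $1/2$. So any finite subfamily of the $A_{s,z}$ can be avoided. The complement of each $A_{s,z}$ is closed in the compact product space of all bonuses, and hence some choice of bonuses avoids them all. Fix such a choice.

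*The two claims.* Let $\mu\in\mathcal M_s$, and fix $z\in\mathcal N_s$ within $r$ of $\mu$. Let $l^*\le L_s$ be the first round that is decisive at $z$, and let $u^*_\mu$ be its winner at $z$.

Suppose that $\|v-\mu\|_n\le r$. The difference between two scores is a 2-Lipschitz function of the point at which they are computed. Since $\|v-z\|_n\le2r$, the candidate $u^*_\mu$ wins round $l^*$ at $v$ with a lead of at least $5r$. The algorithm therefore stops at some round $l\le L_s$.

The winner of that round has a lead of more than $4r$ at $v$, so it is also the unique winner of round $l$ at $\mu$. Hence $Q(v)$ is one of the winners at $\mu$ of the first $L_s$ rounds. This set does not depend on $v$.

Finally, some candidate is within $2r$ of $v$. Every winner $u$ at $v$ thus has score at least $-2r$, and $\|u-v\|_n\le B+2r$. It follows that $\|u-\mu\|_n\le B+3r\le2B$. ∎

### A.2 Proof of Theorem 3

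The first lemma shows that sparse combinations of a small dictionary can fill a cube. Each of the $k$ vectors in a combination supplies one free coordinate, and one base-$q$ digit of each of the other $m$ coordinates.

**Lemma 3.** *Let $d=k+m$. There is a set $Z$ of at most $k(2q)^m$ nonzero vectors in $\mathbb R^d$ such that every $x\in[0,1]^d$ is within Euclidean distance $4d^2q^{-k}$ of a linear combination of $k$ elements of $Z$.*

*Proof.* Write $y=x_1+\dots+x_d$, and define the linear map
$$
\Phi x=(x_1+y,\dots,x_k+y,\ x_{k+1},\dots,x_d).
$$
Thus $\Phi=I+\iota\mathbf 1^T$, where $\iota$ is the indicator vector of the first $k$ coordinates. Its inverse is $I-\iota\mathbf 1^T/(k+1)$, which has norm at most $1+\sqrt{kd}/(k+1)\le2\sqrt d$. Let $f_1,\dots,f_k$ be the standard basis of $\mathbb R^k$, and put
$$
Z=\bigl\{\Phi^{-1}(f_i,\ q^{-i}\gamma):\ 1\le i\le k,\ \gamma\in\{0,\dots,2q-1\}^m\bigr\}.
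$$

Let $x\in[0,1]^d$ be nonzero, and write $\Phi x=(u,w^{(0)})$. Then $u\in[y,2y]^k$ and $w^{(0)}\in[0,y]^m$. For $i=1,\dots,k$ define, coordinate by coordinate,
$$
\gamma_i=\lfloor q^iw^{(i-1)}/u_i\rfloor,\qquad w^{(i)}=w^{(i-1)}-u_iq^{-i}\gamma_i .
$$
Suppose that $w^{(i-1)}\in[0,2yq^{1-i})^m$, as is the case for $i=1$. Since $u_i\ge y$, we get $\gamma_i\in\{0,\dots,2q-1\}^m$. Since $u_i\le2y$, we get $w^{(i)}\in[0,2yq^{-i})^m$. By induction,
$$
\Phi x-\sum_{i=1}^ku_i\,(f_i,\ q^{-i}\gamma_i)=(0,w^{(k)})
$$
has norm at most $2d\sqrt m\,q^{-k}$. Apply $\Phi^{-1}$. ∎

The second lemma is the topological step. Each coordinate interval of the cube is replaced by a star with $N$ legs, and every model is required to fail at the end of one leg of each star.

**Lemma 4.** *Assume (A1). Let $e_{i,l}\in\mathbb R^n$ for $i\le D$ and $l\le N$. For $j\in\{1,\dots,N\}^D$ and $x\in[0,1]^D$, put $\nu(j,x)=\sum_ix_ie_{i,j_i}$. Suppose that for each $S\in\mathcal S$ and each $i$ there is an index $\ell_i(S)$ such that*
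$$
R_{\nu(j,x)}(S)\ge4\eta\quad\text{whenever }x_i=1\text{ and }j_i=\ell_i(S). \tag{4}
$$
*Then for every selector there is a point $\nu=\nu(j,x)$ such that $P_\nu(\hat S=S)\le1/(D+1)$ for all $S$ with $R_\nu(S)<4\eta$.*

*Proof.* Suppose not. Let $\chi(w)=e^{-1/w}$ for $w>0$ and $\chi(w)=0$ otherwise, and set
$$
\psi_S(\nu)=\chi\Bigl(P_\nu(\hat S=S)-\frac1{D+1}\Bigr)\,\chi\bigl(4\eta-R_\nu(S)\bigr).
$$
These functions are smooth on $\mathbb R^n$, because $P_\nu(\hat S=S)$ is a Gaussian convolution of a bounded function. By our supposition, their sum is positive on an open set containing all the points $\nu(j,x)$. On this set define $\varphi_S=\psi_S/\sum_{S'}\psi_{S'}$.

At most $D$ of the $\varphi_S$ are positive at any point. Those that vanish there are at a minimum and have zero gradient, and all the gradients sum to zero. The gradients therefore span a space of dimension at most $D-1$. Define on $[0,1]^D$
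$$
F_i^j(x)=\sum_{S:\ \ell_i(S)=j_i}\varphi_S(\nu(j,x)).
$$
For each $j$, the differentials $dF_1^j,\dots,dF_D^j$ are linearly dependent at every point. Hence
$$
I(F):=\sum_j\int_{[0,1]^D}dF_1^j\wedge\dots\wedge dF_D^j=0. \tag{5}
$$

For each $i$, the family $F_i=(F_i^j)_j$ has three properties.

- (a) On the face $x_i=1$ we have $F_i^j=0$. This follows from (4).
- (b) On the face $x_i=0$ we have $\sum_{j_i=1}^NF_i^j=1$, the other entries of $j$ being fixed.
- (c) On a face $x_l=0$ with $l\ne i$, the function $F_i^j$ does not depend on $j_l$.

Properties (b) and (c) hold because $\nu(j,x)$ does not depend on $j_l$ when $x_l=0$.

We claim that, for smooth families satisfying (a)–(c), the value of $I$ does not change when one family $F_{i_0}$ is replaced by another such family $\tilde F_{i_0}$. By Stokes' theorem, the change is
$$
\pm\sum_j\int_{\partial[0,1]^D}\bigl(F^j_{i_0}-\tilde F^j_{i_0}\bigr)\bigwedge_{i\ne i_0}dF_i^j .
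$$
The integrand has one factor for each index $i$. On the face $x_i=1$, the factor with index $i$ restricts to zero by (a). On the face $x_i=0$, only the factor with index $i$ depends on $j_i$, by (c). By (b), its sum over $j_i$ is $1-1=0$ if $i=i_0$, and it is the differential of a constant if $i\ne i_0$. Every face thus contributes zero, which proves the claim.

The functions $\tilde F_i^j(x)=(1-x_i)/N$ satisfy (a)–(c). Replacing the $D$ families one at a time gives
$$
I(F)=I(\tilde F)=N^D(-1/N)^D\ne0 ,
$$
which contradicts (5). ∎

We now construct the design. Put $N=\kappa+1$ and $d=k+m$. Since $n>ND$, there are mutually orthogonal centered vectors $e_{i,l}$, for $i\le D$ and $l\le N$, each of norm $2\sqrt\eta$. Divide $\{1,\dots,D\}$ into $g$ blocks of size $d$. For each block $I$, each $z\in Z$ (with coordinates indexed by $I$) and each choice of $(j_i)_{i\in I}$, include the column
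$$
\sum_{i\in I}z_i\,e_{i,j_i}.
$$
This gives at most $gk(2q)^mN^d\le p$ columns. Standardize them, and fill the remaining columns with copies.

For each $i$, any one column is orthogonal to all but at most one of $e_{i,1},\dots,e_{i,N}$. A model $S\in\mathcal S$ has fewer than $N$ columns, so some $e_{i,\ell_i(S)}$ is orthogonal to $V_S$. This gives (4). Let $\nu$ be the point supplied by Lemma 4.

Applying Lemma 3 in each block, we find $\mu\in\mathcal M_{gk}$ with
$$
\|\mu-\nu\|_n\le2\sqrt\eta\cdot\sqrt g\cdot4d^2q^{-k}\le\Delta\sqrt\eta .
$$
In particular, $\|\mu\|_n\le2\sqrt{D\eta}+\sqrt\eta\le3\sqrt{D\eta}$. If $S\in\mathcal G_\mu(\eta)$, then $R_\mu(S)\le\eta$, and so $R_\nu(S)\le(1+\Delta)^2\eta<4\eta$. Hence
$$
P_\nu(\hat S\in\mathcal C)\le\frac{|\mathcal C|}{D+1}\qquad\text{for all }\mathcal C\subseteq\mathcal G_\mu(\eta).
$$

We have $\|\mu-\nu\|_2/\sigma\le\zeta$. The total variation distance between $P_\mu$ and $P_\nu$ is therefore at most $\zeta/2$, which gives (2). Also $E_\mu(dP_\nu/dP_\mu)^2\le e^{\zeta^2}$, so the Cauchy–Schwarz inequality gives
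$$
P_\mu(A)\ge e^{-\zeta^2}P_\nu(A)^2\quad\text{for every event }A. \tag{6}
$$
This gives (3).

For the last assertion, apply the argument to the selector that draws a member of $\hat{\mathcal C}$ uniformly at random, or returns any model if $\hat{\mathcal C}$ is empty. For $S\in\mathcal G_\mu(\eta)$ we get $P_\nu(S\in\hat{\mathcal C})\le D\,P_\nu(\hat S=S)\le D/(D+1)$. Now use (6). ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Part 1 of the theorem.* With the choice (1), we have $t=n^{(1-b)/2+o(1)}$ and $h=O(\log n)$. Theorem 2 thus applies for large $n$, and
$$
\frac{\log(4\kappa N_s)}{\log\{t/(10h)\}}\longrightarrow\frac{s\{a+(1-b)/2\}}{(1-b)/2}=\theta s<\lfloor\theta s\rfloor+1 .
$$
Hence $L_s\le L^*(s)$ for all $s\le\kappa$ and all large $n$.

Let $\mu\in\mathcal M_s$, and let $u$ be a candidate within $2B$ of $\mu$. Then $|S(u)|\le s$ by the definition of $S(u)$, and $R_\mu(S(u))\le(4B)^2=\eta$. By Lemma 1, $\|\hat\mu-\mu\|_n\le r$ with probability at least $1-1/p$. The claims now follow from Theorem 2, with
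$$
\mathcal C_\mu=\{S(Q(v)):\|v-\mu\|_n\le r\},\qquad S^*_\mu=S(u^*_\mu).
$$

*Parts 2 and 3.* Apply Theorem 3 with $g=1$, $k=s$ and $m=\lfloor2as/(1-b)\rfloor$. Then $D=\lfloor\theta s\rfloor=L^*(s)-1$.

If $m\ge1$, take $q=\lfloor c'p^{1/m}\rfloor$, with a constant $c'=c'(s,\kappa,m)>0$ small enough for the condition on $p$. Then $\Delta\to0$ and
$$
\zeta\asymp n^{(1-b)/2-as/m}.
$$
This is bounded, and it tends to zero unless $\theta s$ is an integer. If $m=0$, take $q=n$; then $\Delta\to0$ and $\zeta\to0$.

In all cases the bound (3), and its version for confidence classes, stay away from zero. This proves part 2. Part 3 is (2) with $|\mathcal C|=1$.

*The corollary.* Put $H=\kappa\log p$ and $T=\sqrt{n\eta}/\sigma$. Then $H^2\le T\le\sqrt n\le\sqrt p$ and $T\to\infty$. With the choice (1), we have $t=T/(32\sqrt H)$, and both $h$ and $\log(4\kappa N_\kappa)$ are at most $CH$. So $t/(10h)\ge cT^{1/4}$, and $L_\kappa\le CH/\log T$ for large $n$. The upper bound follows as in part 1.

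For the lower bound, apply Theorem 3 with
$$
g=\kappa,\qquad k=1,\qquad q=\lceil T^3\rceil,\qquad m=\Bigl\lfloor\frac{\log p}{8\log T}\Bigr\rfloor .
$$
For large $n$ we have $\kappa+1\le H$ and $H/(8\log T)\le D\le2H$. Hence $(\kappa+1)D\le2T<n$, $\ \Delta\le32/T^2$ and $\zeta\le32/T$. The number of columns needed is
$$
\kappa(\kappa+1)\{2q(\kappa+1)\}^m\le T\cdot T^{4m}\le p .
$$
By (2), an $L$-consistent selector has $L\ge(1-o(1))(D+1)$. ∎

### A.4 Proof of Proposition 1

*Upper bound.* Write $\mu=X\beta$ and $\hat\mu=X\hat\beta$, with $\|\beta\|_0\le s$ and $\|\hat\beta\|_0\le\kappa$. On the event of Lemma 1, $\|\hat\beta-\beta\|_\infty\le\rho:=r_n/\phi$.

Order the absolute values as $|\hat\beta|_{(1)}\ge\dots\ge|\hat\beta|_{(\kappa+1)}=0$. Let $k$ be the largest index in $\{1,\dots,\kappa\}$ with $|\hat\beta|_{(k)}-|\hat\beta|_{(k+1)}>2\rho$, and let $k=0$ if there is none. Select the $k$ largest coordinates.

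Every selected coordinate of $\beta$ is strictly larger in absolute value than every unselected one. So $k\le s$, and the selected model is determined by $\beta$ and $k$. This leaves at most $s+1$ possibilities. Every unselected coordinate satisfies $|\beta_i|\le(2\kappa+1)\rho$. The risk is thus at most $\{s(2\kappa+1)\rho\}^2=o(\eta)$.

*Lower bound.* Take $s(\kappa+1)$ distinct columns, multiply them by $2\sqrt\eta/\phi$, and label them $e_{i,l}$ with $i\le s$ and $l\le\kappa+1$. For each $S\in\mathcal S$ and each $i$, some column $(i,\ell_i(S))$ is not in $S$. The eigenvalue condition then gives (4).

All the points $\nu(j,x)$ lie in $\mathcal M_s$. By Lemma 4 with $D=s$, at one of them every class of $s$ good models has probability at most $s/(s+1)$. ∎

### A.5 Proof of Theorem 4

*Upper bound.* We reduce $\mu$ to a vector of low dimension, in the spirit of the width estimate of Garnaev and Gluskin (1984). We then round this vector to one of a few values, as Dixon et al. (2023) do for Bernoulli means.

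Put $\delta=\eta/12$. Let $K$ be the convex hull of the unit balls of the spaces $V_S$, $S\in\mathcal S$, and define
$$
\|v\|_*=\max_{S\in\mathcal S}\|\mathcal P_Sv\|_n=\max_{u\in K}\langle u,v\rangle .
$$
The Gaussian width of $K$ is $w(K)=E\max_S\|\mathcal P_S\epsilon\|_2\le C\sqrt{\kappa\log p}$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for a symmetric set $K$ in Euclidean space and a standard Gaussian matrix $G$ with $d$ rows,
$$
E\sup_{u\in K}\bigl|\,\|Gu\|_2-\sqrt d\,\|u\|\,\bigr|\le Cw(K).
$$
So for some $d\le C\kappa\eta^{-2}\log p$ there is a linear map $A:\mathbb R^n\to\mathbb R^d$ with $|\,\|Au\|_2-\|u\|_n|\le\delta$ on $K$. Its adjoint satisfies $\|A^*z\|_*\le2\|z\|_2$. By the minimax theorem, for $\|\mu\|_n\le1$,
$$
\min_{\|z\|_2\le1}\|\mu-A^*z\|_*=\max_{u\in K}\{\langle u,\mu\rangle-\|Au\|_2\}\le\delta .
$$

Let $z(v)$ be the unique minimizer over $\mathbb R^d$ of $F_v(z)=\|v-A^*z\|_*+\delta\|z\|_2^2$. The last display gives $\|\mu-A^*z(\mu)\|_*\le2\delta$. By strong convexity,
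$$
F_v(z)\ge F_v(z(v))+\delta\|z-z(v)\|_2^2 .
$$
On the event of Lemma 1 we have $|F_Y-F_\mu|\le r_n$ everywhere. Adding the inequalities for $(v,z)=(\mu,z(Y))$ and $(v,z)=(Y,z(\mu))$ yields
$$
\|z(Y)-z(\mu)\|_2\le\sqrt{r_n/\delta}=n^{-1/4+o(1)}. \tag{7}
$$

Consider $d+1$ tilings of $\mathbb R^d$ by cubes of side $\tau=\delta/\sqrt d$. The $l$-th tiling is shifted by $l\tau/(d+1)$ in every coordinate, for $l=0,\dots,d$. Put $\tau'=\tau/(2d+2)=n^{-o(1)}$. Each coordinate of $z(Y)$ is at distance less than $\tau'$ from the cut points of at most one tiling. So in some tiling all $d$ coordinates are at least $\tau'$ from the cut points. Take the first such tiling, and let $\hat z$ be the center of the cube containing $z(Y)$.

By (7), for large $n$ the point $z(\mu)$ is interior to the same cube. Hence $\hat z$ is one of at most $d+1$ points determined by $\mu$, and $\|\mu-A^*\hat z\|_*\le3\delta$.

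Let $\hat S$ be the first maximizer of $\|\mathcal P_SA^*\hat z\|_n$ over $\mathcal S$. Then $\|\mathcal P_{\hat S}\mu\|_n\ge\max_S\|\mathcal P_S\mu\|_n-6\delta$. Since $R_\mu(S)=\|\mu\|_n^2-\|\mathcal P_S\mu\|_n^2$ and all these norms are at most one, the excess risk is at most $12\delta=\eta$.

*Lower bound.* We construct a sphere of means on which no model is good at two antipodal points. We then apply the Borsuk–Ulam theorem, following the strategy of Chase et al. (2024).

Put $J=\lfloor1/(200\eta^2)\rfloor$, $\ \ell=\lfloor\log_3\{p/(2\kappa J)\}\rfloor$ and $W=(\mathbb R^\ell)^J$. In each of the $J$ factors take a 1-net of the unit sphere with at most $3^\ell$ points, together with its negative. The union $\Gamma$ is symmetric and has at most $2J3^\ell\le p/\kappa$ elements. It satisfies
$$
\max_{\gamma\in\Gamma}\langle\gamma,v\rangle\ge\frac{\|v\|_2}{2\sqrt J}\qquad(v\in W).
$$

For large $n$, embed $\kappa$ mutually orthogonal copies of $\mathbb R\oplus W$ isometrically in $\mathbb R^n$. In each copy take the columns $(1,\gamma/2)$, $\gamma\in\Gamma$, and fill the design with duplicates. For $v=(v_1,\dots,v_\kappa)$ with all $\|v_i\|_2\le1/2$, put
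$$
\mu(v)=\sqrt{\frac4{5\kappa}}\ \bigoplus_{i=1}^\kappa(1,v_i),\qquad
\lambda_i=\frac12\max_{\gamma\in\Gamma}\langle\gamma,v_i\rangle\ge\frac{\|v_i\|_2}{4\sqrt J}.
$$
Then $\|\mu(v)\|_n\le1$. Choosing the best column in each copy shows that, for either sign,
$$
\max_S\|\mathcal P_S\mu(\pm v)\|_n^2\ge\frac{16}{25\kappa}\sum_i(1+\lambda_i)^2 .
$$

Now fix $S\in\mathcal S$, with $k_i$ columns in copy $i$. Consider the squared norm of the projection of $(1,\pm v_i)$ on these columns, averaged over the two signs. It is zero if $k_i=0$, at most $\frac45(1+\lambda_i^2)$ if $k_i=1$, and at most $\frac54$ if $k_i\ge2$. In every case it is at most $\frac45(k_i+\lambda_i^2)$. Since $\sum_ik_i\le\kappa$, the excess risk of $S$, averaged over $\mu(v)$ and $\mu(-v)$, is at least $\frac{32}{25\kappa}\sum_i\lambda_i$. If at least half of the $v_i$ have norm $1/2$, this is at least
$$
\frac2{25\sqrt J}>1.1\,\eta. \tag{8}
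$$

Let $k=\lceil\kappa/2\rceil$ and $d=kJ\ell$. For $w=(w_0,\dots,w_{k-1})$ on the unit sphere $\mathbb S^{d-1}$ of $W^k$, put $\pi_i(w)=\sum_li^{\,l}w_l$ for $i=1,\dots,\kappa$. At most $k-1$ of these vectors vanish, so at least $k$ do not. By compactness, the $k$-th largest of their norms is bounded below by some $\omega>0$. Define
$$
v_i(w)=\frac{\pi_i(w)}{2\max\{\omega,\|\pi_i(w)\|_2\}} .
$$
The map $w\mapsto v(w)$ is odd and continuous, and (8) applies at every $w$. Write $P_w$ and $\mathcal E_w(S)$ for the law of $Y$ and the excess risk of $S$ under $\mu(v(w))$.

Put $m=\lceil d/2\rceil-1$. Suppose that at every $w$ some good model is selected with probability greater than $1/(m+1)$. Then the vector $\psi(w)$ with entries
$$
\psi_S(w)=\Bigl(P_w(\hat S=S)-\frac1{m+1}\Bigr)_+\bigl(1.1\eta-\mathcal E_w(S)\bigr)_+
$$
is continuous in $w$, is never zero, and has at most $m$ nonzero entries. By (8), $\psi(w)$ and $\psi(-w)$ have disjoint supports.

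Choose vectors $y_S\in\mathbb R^{2m}$ such that any $2m$ or fewer are linearly independent. The map
$$
w\mapsto\sum_S\{\psi_S(w)-\psi_S(-w)\}\,y_S
$$
is odd and continuous and has no zero. Since $2m\le d-1$, this contradicts the Borsuk–Ulam theorem.

So at some $w$, every class of $L$ good models has probability at most $L/(m+1)\le2L/d$. Under (B1), $d\ge c\,\kappa\eta^{-2}\log p$ for large $n$. ∎

### A.6 Proof of Theorem 5

*Upper bound.* We run the rounds of Section 3.1 with the models themselves as candidates. The number of rounds is bounded by counting the possible risk vectors, in the manner of Newman (1991).

Put $M=|\mathcal S|$, so that $2^\kappa\le M\le p^{2\kappa}$. Put also $h=\log(4M)$ and $r=\eta/(36h)$. Let $\hat R(S)=\|Y-\mathcal P_SY\|_n^2$. Then $n\hat R(S)$ is distributed as $R_P(S)\chi^2_{n-k}$, where $k\le\kappa$ is the rank of the covariance of $x_S$. Since $R_P(S)\le1$,
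$$
P\bigl(\|\hat R-R_P\|_\infty>r\bigr)\le2Me^{-cnr^2}\qquad\text{whenever }nr\ge2\kappa. \tag{9}
$$
Under (B1) this tends to zero.

Apply (9) also with the sample size $n_0=\lceil Ch/r^2\rceil$, for which the bound is less than one. Every vector $R_P$ is then within $r$ of the vector $\hat R\in[0,2]^{\mathcal S}$ computed from some data array in $\mathbb R^{n_0(p+1)}$.

For such an array, let $D_U$ be the Gram determinant of the columns in $U$, with $D_\emptyset=1$. Let $D'_U$ be the Gram determinant of these columns together with $Y$. Then
$$
n_0\hat R(S)=\min\{D'_U/D_U:\ U\subseteq S,\ D_U\ne0\}.
$$
So the signs of the polynomials $D_U$ and $D'_U-irn_0D_U$, for $U\in\mathcal S$ and $0\le i\le\lceil2/r\rceil$, determine $\hat R$ to within $r$.

A system of $m$ polynomials of degree at most $d$ in $v$ variables has at most $(Cdm)^v$ sign patterns, zero signs included (Warren, 1968; Pollack and Roy, 1993). Here $m\le CM/r$, $\ d=2\kappa+2$ and $v=n_0(p+1)$. Keeping one vector $\hat R\in[0,2]^{\mathcal S}$ for each pattern that occurs, we obtain a set $\mathcal Z$ such that every $R_P$ is within $2r$ of $\mathcal Z$. For large $n$,
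$$
\log|\mathcal Z|\le Cn_0\,p\,\kappa\log p\le Cp(\kappa\log p)^4\eta^{-2}.
$$

In round $l$, give $S$ the score $\xi_l(S)-z(S)$ at $z\in\mathbb R^{\mathcal S}$. Draw the bonuses as in Lemma 2 with $B=\eta$. At a fixed $z$, the lead is below $9r$ with probability at most $Me^{-h}+9rh/\eta=1/2$. Take $L=\lfloor\log_2|\mathcal Z|\rfloor+1$ rounds. By the union bound, the bonuses can be fixed so that every $z\in\mathcal Z$ has a round with lead at least $9r$.

Select the winner at $\hat R$ of the first round in which the lead exceeds $2r$, or any model if there is none. Suppose that $\|\hat R-R_P\|_\infty\le r$. Then $\hat R$ is within $3r$ of $\mathcal Z$, so such a round exists, and its winner is also the winner of that round at $R_P$. There are at most $L$ winners at $R_P$. Each is good, because the bonuses lie in $[0,\eta]$.

*Lower bound.* The argument is analogous to the bound for proper learning of singletons in Chase, Moran and Yehudayoff (2023). Let $z,e,w_1,\dots,w_p$ be independent standard normal variables. For $u$ in the probability simplex of $\mathbb R^p$, let $P_u$ be the law of
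$$
x_j=\rho_jz+\sqrt{1-\rho_j^2}\,w_j,\qquad y=\frac{z+e}{\sqrt2},\qquad\text{where }\rho_j=(1-n^{-2})\frac{u_j}{\max_iu_i}.
$$
These laws are nondegenerate, so $P_u(\hat S=S)$ is continuous in $u$. Put $m=\lceil p/\kappa\rceil-1$, and call $S$ *likely at $u$* if $P_u(\hat S=S)>1/(m+1)$.

Suppose that at every $u$ some likely model meets the support of $u$. Then the relatively open sets
$$
U_j=\{u:\ u_j>0\text{ and some model likely at }u\text{ contains }j\}
$$
cover the simplex. Shrink them to a closed cover. Each face is covered by the sets indexed by its vertices, so by the Knaster–Kuratowski–Mazurkiewicz lemma all $p$ sets have a common point. At that point the likely models together contain all $p$ predictors. This is impossible, since there are at most $m$ likely models and $m\kappa<p$.

Hence there is a $u$ at which every model that meets the support of $u$ has probability at most $\kappa/p$. Let $j^*$ maximize $u_j$. Let $P'$ be the law obtained from $P_u$ by setting $y=(x_{j^*}+e)/\sqrt2$. This is a linear model with one active predictor and $\mathrm{Var}(y)=1$.

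Under $P'$, a model disjoint from the support of $u$ is independent of $y$ and has excess risk $1/2$. It is therefore not good. Since $E(z-x_{j^*})^2=2n^{-2}$, samples of size $n$ from $P_u$ and $P'$ are at total variation distance at most $n^{-1/2}$. So every class $\mathcal C$ of models that are good for $P'$ satisfies
$$
P'(\hat S\in\mathcal C)\le|\mathcal C|\,\kappa/p+n^{-1/2}.
$$
The lower bound follows. ∎
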